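# Information Loss in Stochastic Problems of Bolza Type: the Exact Limits of Bounded Recourse

Claude

*Autonomous unpublished manuscript*

We study convex stochastic problems of Bolza type, over finitely many periods, in which the decision maker may forget. Observations are exogenous and take values in standard Borel spaces, and the cost of a period may depend on the observations at its two ends. For perfect recall, Rockafellar and Wets derived summable costates from a bounded recourse condition. Keeping their hypotheses of integrability, interior feasibility and measurability of the state constraints, we determine exactly the information patterns for which this conclusion holds for every problem. We do so for their recourse condition and for three stronger ones. The four answers are different, and in each case every excluded pattern carries a linear counterexample with scalar state. Under the original condition, forgetting one bit can be enough to destroy the costate.

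## 1. INTRODUCTION

A stochastic problem of Bolza type in discrete time asks for the minimum of

$$J(x):=l(Ex_0,Ex_T)+E\sum_{t=1}^T L_t(\omega,x_{t-1},\Delta x_t),\qquad \Delta x_t:=x_t-x_{t-1}, \tag{1.1}$$

over the space $\mathcal N$ of essentially bounded processes $x=(x_0,\dots,x_T)$ in $\mathbb R^n$ such that $x_t$ is $\mathcal G_t$-measurable. Here $T\ge1$, and the σ-field $\mathcal G_t$ describes what is known at time $t$. Rockafellar and Wets [12] found necessary and sufficient conditions for optimality when $\mathcal G_0\subset\dots\subset\mathcal G_T$, and they noted that loss of information lies outside their model. We determine how much loss their necessity theorem can bear.

Let $(\Omega,\mathcal A,\mu)$ be a complete probability space. An *information pattern* is a sequence of observations $\xi_0,\dots,\xi_T$ with values in standard Borel spaces $S_0,\dots,S_T$. Put

$$\mathcal G_t:=\sigma(\xi_t),\qquad \mathcal H_t:=\sigma(\xi_{t-1},\xi_t),$$

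with the null sets adjoined, and write $E^t$ for conditional expectation given $\mathcal G_t$. No inclusion among the $\mathcal G_t$ is assumed.

The function $l$ is proper, convex and lower semicontinuous. Each $L_t$ is a convex $\mathcal H_t$-normal integrand [9] with values in $\mathbb R\cup\{+\infty\}$. The increments $\Delta x_t$ are $\mathcal H_t$-measurable, and under perfect recall $\mathcal H_t=\mathcal G_t$, as in [12]. It is convenient to write

$$K_t(\omega,a,b):=L_t(\omega,a,b-a)$$

and to suppress $\omega$. The following hypotheses, for $t=1,\dots,T$, are in force throughout.

**(H1)** For each $\rho$ there is a summable $\beta$ such that, almost surely, $|K_t(a,b)|\le\beta$ whenever $K_t(a,b)<\infty$ and $|a|,|b|\le\rho$.

**(H2)** There are $\bar x\in\mathcal N$ and $\varepsilon>0$ such that $l(E\bar x_0,E\bar x_T)<\infty$ and, almost surely, $K_t(a,b)<\infty$ whenever $|a-\bar x_{t-1}|\le\varepsilon$ and $|b-\bar x_t|\le\varepsilon$.

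**(H3)** The state set $X_{t-1}:=\{a\mid K_t(a,b)<\infty\text{ for some }b\}$ is closed and $\mathcal G_{t-1}$-measurable.

We also fix a closed, convex, $\mathcal G_T$-measurable set $X_T$ such that $K_T(a,b)<\infty$ implies $b\in X_T$. One may always take $X_T=\mathbb R^n$.

A *costate* for $x\in\mathcal N$ consists of summable $\mathcal H_t$-measurable pairs $(u_t,v_t)$, $t=1,\dots,T$, and constants $v_0,u_{T+1}$ such that

$$(v_0,u_{T+1})\in\partial l(Ex_0,Ex_T),\qquad (u_t,v_t)\in\partial K_t(x_{t-1},x_t)\ \text{ a.s.}, \tag{1.2}$$

$$E^t(v_t+u_{t+1})=0\quad\text{for }t=0,\dots,T. \tag{1.3}$$

Adding the subgradient inequalities shows that a process with a costate is optimal, whatever the pattern. Under perfect recall, the substitution $p_t=-u_{t+1}$ turns (1.2) and (1.3) into the transversality, Euler–Lagrange and delayed nonanticipativity relations of [12, Theorem 4]. Theorem 5 of [12] then says that every solution has a costate, provided (H1)–(H3) hold together with the following condition.

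**(R1)** *Pathwise recourse.* For each $\rho$ there is $\rho'$ such that, almost surely, every $a\in X_{t-1}$ with $|a|\le\rho$ admits $b\in X_t$ with $|b|\le\rho'$ and $K_t(a,b)<\infty$.

The bounded recourse condition of [12] is (R1) together with the upper bound in (H1).

Recall cannot simply be dropped from that theorem. Let $T=2$, let $\xi_0$ be constant, let $\xi_1$ be a fair bit, and let $\xi_2$ be uniform on $(0,1)$ and independent of $\xi_1$. Consider the problem

$$\text{minimize } -E\{\xi_1x_1\}\quad\text{subject to}\quad x_1\le-1\text{ when }\xi_1=0,\qquad 0\le\Delta x_2\le1+\xi_2. \tag{1.4}$$

Every hypothesis of [12, Theorem 5] holds except $\mathcal G_1\subset\mathcal G_2$. Since $x_2$ cannot depend on the bit, the constraints force $x_1\le x_2\le\xi_2$, and hence $x_1\le0$. Thus $x=(0,\xi_1-1,0)$ is optimal. The upper bound on $\Delta x_2$ is slack there, so a costate would have $(u_2,v_2)=(\lambda,-\lambda)$ with $\lambda\ge0$. Equation (1.3) at $t=2$ gives $\lambda=0$. At $t=1$ it then fails on $\{\xi_1=1\}$, where $v_1=-1$.

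Call a pattern *adequate* for a recourse condition if every solution of every problem satisfying that condition and (H1)–(H3), in every dimension $n$, has a costate. Our results, stated precisely in Theorems 1–4, are as follows.

| Recourse available | The pattern is adequate exactly when |
|---|---|
| (R1) pathwise | each step forgets only finitely many alternatives, and each observation has only finitely many successors that can lead to forgetting |
| (R2) forward, by a $\mathcal G_t$-measurable decision | each step forgets only finitely many alternatives |
| (R3) likewise, both forward and backward | in the associated Markov chain, each transition can be put on a finite list by the first or the last observer, each of whom may abstain with arbitrarily small probability |
| (R4) toward both neighbours at once | the preceding condition holds for each period taken alone |

Summable multipliers for multistage problems under relatively complete recourse were obtained in [11]. The most general existence theorem known to us is that of Pennanen and Perkkiö [6], whose Example 30 extends bounded recourse beyond the Bolza form. That work assumes a filtration, as does the recent study [1] of the Bolza value function. Sufficient conditions for teams and for decisions indexed by directed graphs are given by Evstigneev and his coauthors [2, 3, 4]. We know of no earlier necessary and sufficient condition on the information for this problem.

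Several tools are borrowed. The use of the Yosida–Hewitt decomposition [14] to isolate singular multipliers is classical; see [6, 11]. So is the observation that induced constraints produce such multipliers [10]. The set function $\theta$ of Section 4 is an almost sure version of the *thickness* studied by Vershik, Zatitskiy and Petrov [13]; see also Kellerer [5].

The problem, the hypotheses and the costate relations depend only on the laws of the pairs $(\xi_{t-1},\xi_t)$. **We therefore take $\Omega=S_0\times\dots\times S_T$, with $\mu$ the law of the Markov chain having these pair laws.** The criterion of Theorem 3 must be read for this chain.

## 2. A SUFFICIENT CONDITION FOR THE EXISTENCE OF COSTATES

A *rule at time $t$* is an essentially bounded $\mathcal G_t$-measurable selection of $X_t$. All our positive results come from altering rules on events of small probability.

**DEFINITION 1.** The problem has the *repair property* if the following holds. Let $y=(y_0,\dots,y_T)$ be any sequence of rules, and for each $t$ let $A_t^k\in\mathcal H_t$ decrease to a null set as $k\to\infty$. Then there are sequences of rules $y^k$, bounded uniformly in $k$, such that $\mu(y^k\ne y)\to0$ and

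$$K_t(y^k_{t-1},y^k_t)<\infty\quad\text{a.s. on }A_t^k,\qquad t=1,\dots,T. \tag{2.1}$$

Feasibility is not required outside $A_t^k$.

**PROPOSITION 1.** *If the problem has the repair property, every solution has a costate.*

*Proof.* Let $x$ be a solution, and let $I_t$ be the integral functional of $K_t$ on $L^\infty(\mathcal H_t;\mathbb R^{2n})$. By (H1), its domain consists of all bounded selections of $\operatorname{dom}K_t$. By (H1) and (H2), it is continuous at $(\bar x_{t-1},\bar x_t)$. The map $x'\mapsto(Ex'_0,Ex'_T)$ is onto $\mathbb R^{2n}$. The sum and chain rules for subgradients [8] therefore give $(v_0,u_{T+1})\in\partial l(Ex_0,Ex_T)$ and continuous linear functionals $\Lambda_t\in\partial I_t(x_{t-1},x_t)$ with

$$v_0\cdot Ex'_0+u_{T+1}\cdot Ex'_T+\sum_{t=1}^T\Lambda_t(x'_{t-1},x'_t)=0\quad\text{for all }x'\in\mathcal N. \tag{2.2}$$

Decompose $\Lambda_t$ into a summable part $(u_t,v_t)$ and a singular part $\sigma_t$ [14]. There are events $A_t^k\in\mathcal H_t$, decreasing to a null set, such that $\sigma_t$ annihilates every function vanishing on some $A_t^k$. The description of subgradients of integral functionals ([7]; also [6, Theorem 14]) says that

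$$(u_t,v_t)\in\partial K_t(x_{t-1},x_t)\ \text{a.s.},\qquad \sigma_t(z)\le\sigma_t(x_{t-1},x_t)\ \text{ for }z\in\operatorname{dom}I_t.$$

The last inequality also holds for a bounded $z$ that lies in $\operatorname{dom}K_t$ only on $A_t^k$, because we may replace $z$ by $(x_{t-1},x_t)$ elsewhere.

Put $r_t:=-E^t(v_t+u_{t+1})$. By (2.2),

$$\sum_{t=1}^T\sigma_t(x'_{t-1},x'_t)=E\sum_{t=0}^Tr_t\cdot x'_t\quad\text{for }x'\in\mathcal N.$$

Given a sequence of rules $y$, take $y^k$ from Definition 1. Then $E\sum r_t\cdot(y^k_t-x_t)\le0$, and dominated convergence gives the same inequality for $y$. Varying one rule at a time, on arbitrary events of $\mathcal G_t$, we conclude by measurable selection that $r_t$ is almost surely normal to $X_t$ at $x_t$.

For $t<T$, the vector $(r_t,0)$ is thus normal to $\operatorname{dom}K_{t+1}$ at $(x_t,x_{t+1})$. Likewise $(0,r_T)$ is normal to $\operatorname{dom}K_T$ at $(x_{T-1},x_T)$. Add $r_t$ to $u_{t+1}$ for $t<T$, and add $r_T$ to $v_T$. This preserves (1.2) and yields (1.3). □

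For an event $A$, let

$$\langle A\rangle_t:=\{\mu(A\mid\mathcal G_t)>0\}.$$

Up to null sets, this is the smallest event of $\mathcal G_t$ containing $A$. The operation commutes with finite unions. We call a measure *finitely supported* if it is concentrated on a finite set.

**PROPOSITION 2.** *Fix times $s,t$ and an event $Q$, and consider the random measure $\kappa(C):=\mu(Q\cap\{\xi_s\in C\}\mid\mathcal G_t)$. Let $W\in\mathcal G_t$ be the event that $\kappa$ is not finitely supported.*

a) *If $W$ is null and $A^k\in\sigma(\xi_s,\xi_t)$ decreases to a null set, then so does $\langle A^k\cap Q\rangle_t$.*

b) *There is a $\mathcal G_s$-measurable function $c$ with $0<c\le1$ and the following property: every $\mathcal G_t$-measurable $z$ with $z\le c$ a.s. on $Q$ satisfies $z\le0$ a.s. on $W$.*

*Proof.* In (a), the number $\mu(A^k\cap Q\mid\mathcal G_t)$ is the $\kappa$-measure of a section of $A^k$. For almost every $\omega$ it tends to zero and takes only finitely many values, so it is eventually zero.

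For (b), take a refining sequence of finite Borel partitions of $S_s$ that separates points. On $W$, the number of cells charged by $\kappa$ tends to infinity. Given $j\ge1$, choose a partition for which the part of $W$ where fewer than $4^j$ cells are charged has probability at most $2^{-j}$. Form a set $C_j$ by including each cell independently with probability $2^{-j}$. The mean of

$$\mu(\xi_s\in C_j)+\mu(W\cap\{\kappa(C_j)=0\})$$

over this choice is at most $2^{-j}+2^{-j}+\exp(-2^j)\le3\cdot2^{-j}$. Fix a choice that meets this bound.

By the Borel–Cantelli lemma, almost surely $\xi_s$ lies in only finitely many $C_j$, and almost surely on $W$ we have $\kappa(C_j)>0$ for all large $j$. Let $c:=1/\max\{j\mid\xi_s\in C_j\}$, with $c:=1$ when this maximum does not exist. Then $W\subset\langle Q\cap\{c<\delta\}\rangle_t$ for every $\delta>0$. If $z\le c$ on $Q$, the $\mathcal G_t$-event $\{z<\delta\}$ contains $Q\cap\{c<\delta\}$, and hence contains $W$. □

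In all the counterexamples below, $n=1$, $l\equiv0$ and $X_T=\mathbb R$. Constraints are built into $K_t$ through the value $+\infty$, and any $K_s$ not mentioned is identically zero. A costate must then have $v_0=u_{T+1}=0$, and $(u_s,v_s)=0$ for those $s$. Costs and constraints are linear with bounded coefficients, so (H1) is automatic.

## 3. RECOURSE IN THE FORWARD DIRECTION

The recourse in (R1) may depend on an observation that has been forgotten. We first treat the variant that excludes this. Rules $y_{t-1},y_t$ are called *compatible* if $K_t(y_{t-1},y_t)<\infty$ almost surely.

**DEFINITION 2.** The problem has *implementable recourse*, **(R2)**, if for each $\rho$ there is $\rho'$ such that, for $t=1,\dots,T$, every rule at time $t-1$ bounded by $\rho$ is compatible with some rule at time $t$ bounded by $\rho'$.

Under perfect recall, (R1) implies (R2) by measurable selection.

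**THEOREM 1.** *A pattern is adequate for* (R2) *if and only if*

$$\mu(\xi_{t-1}\in\cdot\mid\mathcal G_t)\ \text{ is a.s. finitely supported},\qquad t=1,\dots,T. \tag{3.1}$$

*If* (3.1) *fails, there is a scalar linear problem satisfying* (H1)–(H3), (R1) *and* (R2) *that has a solution with no costate.*

The number of forgotten alternatives may be unbounded as a function of $\omega$. On the other hand, a countably infinite set of alternatives is excluded, however small its entropy.

*Proof of Theorem 1.* Assume (3.1) and (R2), and let $y$ and $A_t^k$ be as in Definition 1. Set $y_0^k:=y_0$. Recursively choose a rule compatible with $y^k_{t-1}$, and let $y_t^k$ equal that rule on $\langle A_t^k\rangle_t$ and equal $y_t$ elsewhere. The bounds supplied by (R2) do not depend on $k$, and (2.1) holds. Proposition 2(a) gives $\mu(y^k\neq y)\to0$, so Proposition 1 applies.

Now suppose (3.1) fails at time $t$, on the non-null event $W\in\mathcal G_t$. Take the $\mathcal G_{t-1}$-measurable function $c$ of Proposition 2(b), with $Q=\Omega$. Put

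$$K_t(a,b):=1_W\,b\quad\text{subject to}\quad -c\le a\le b. \tag{3.2}$$

Then $X_{t-1}=[-c,\infty)$ and all other state sets are $\mathbb R$, so (H3) holds. Constant rules give (R1) and (R2), and $\bar x_s=s+1$ gives (H2).

A feasible process has $-x_t\le c$, and hence $x_t\ge0$ on $W$. The process with $x_{t-1}=-c$ and all other components zero is therefore optimal. There the constraint $a\le b$ is slack, so a costate would have $v_t=1_W$ and $u_{t+1}=0$. This contradicts (1.3). □

The pattern in (1.4) satisfies (3.1), so the original recourse condition requires more. For $t=1,\dots,T$, let $M_t\in\mathcal G_t$ be the event that $\mu(\xi_{t-1}\in\cdot\mid\mathcal G_t)$ is not a point mass. On $M_t$ something has just been forgotten. Off $M_t$, the observation $\xi_{t-1}$ is a function of $\xi_t$, so $\mathcal H_t$ and $\mathcal G_t$ agree there. Define

$$D_T:=M_T,\qquad D_t:=M_t\cup\langle D_{t+1}\rangle_t\quad\text{for }t=T-1,\dots,1.$$

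Thus $D_t$ is the event that forgetting has just occurred or can still occur.

**THEOREM 2.** *A pattern is adequate for* (R1) *if and only if it satisfies* (3.1) *and*

$$\mu(D_t\cap\{\xi_t\in\cdot\}\mid\mathcal G_{t-1})\ \text{ is a.s. finitely supported},\qquad t=1,\dots,T. \tag{3.3}$$

*Every other pattern carries a scalar linear counterexample.*

Under perfect recall all the $D_t$ are null, and we recover [12, Theorem 5]. The theorem also admits patterns that forget at every step. An example is a random walk on the circle with uniform start and irrational steps $\pm\alpha$, of which only the current position is observed.

*Proof of Theorem 2.* Assume (3.1), (3.3) and (R1). Given $y$ and $A_t^k$, put

$$B_t^k:=\langle A_t^k\cap D_t\rangle_t\cup\langle A_{t+1}^k\cap D_{t+1}\rangle_t,$$

omitting the first term when $t=0$ and the second when $t=T$. By Proposition 2(a), $\mu(B_t^k)\to0$. For $t\ge1$ we have $B_t^k\subset D_t$, and the event $A_t^k\setminus D_t$ belongs to $\mathcal G_t$.

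Define $y_t^k$ recursively. On $B_t^k$, let it equal $\bar x_t$. On $A_t^k\setminus D_t$, when $t\ge1$, use (R1) to select measurably a bounded $b\in X_t$ with $K_t(y^k_{t-1},b)<\infty$. This selection is $\mathcal G_t$-measurable because it is made off $M_t$. Elsewhere retain $y_t$.

The bounds do not depend on $k$, and $\mu(y^k\ne y)\to0$. Condition (2.1) holds on $A_t^k\setminus D_t$ by construction. It holds on $A_t^k\cap D_t$ because there $(y^k_{t-1},y^k_t)=(\bar x_{t-1},\bar x_t)$. Proposition 1 gives adequacy.

If (3.1) fails, Theorem 1 provides the counterexample. Suppose therefore that (3.3) fails at time $t$.

We first split each $M_m$ into two disjoint events $U_m,U_m'\in\mathcal H_m$ with

$$\langle U_m\rangle_m=\langle U_m'\rangle_m=M_m. \tag{3.4}$$

To do so, take Borel sets $C_1,C_2,\dots$ separating the points of $S_{m-1}$. On $M_m$, let $i(\xi_m)$ be the first index with $0<\mu(\xi_{m-1}\in C_i\mid\mathcal G_m)<1$. Split $M_m$ according to whether $\xi_{m-1}\in C_{i(\xi_m)}$.

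The event $D_t$ is the union of the finitely many events $Q_t$ obtained as follows: choose $m\ge t$ and $Q_m\in\{U_m,U_m'\}$, and put $Q_s:=\langle Q_{s+1}\rangle_s$ for $s=m-1,\dots,t$. For at least one such choice, the measure $\mu(Q_t\cap\{\xi_t\in\cdot\}\mid\mathcal G_{t-1})$ fails to be finitely supported on a non-null event $W\in\mathcal G_{t-1}$. Fix that choice, and take the corresponding $c$ from Proposition 2(b).

Put $c_t:=c$ and $c_s:=0$ for $s>t$. Give $K_t$ the cost $-1_Wa$, and impose the constraints

$$x_{s-1}-x_s\le c_s\ \text{ on }Q_s\quad(t\le s\le m),\qquad x_m\le0\ \text{ on }M_m\setminus Q_m, \tag{3.5}$$

the last being part of $K_m$. All state sets are $\mathbb R$. Condition (R1) holds with $b=a$ on $Q_s$ and $b=0$ elsewhere. Condition (H2) holds with $\bar x_s=s-T-1$ and $\varepsilon=1/2$.

Let $x$ be feasible. By (3.4), $x_m\le0$ on all of $M_m$, and in particular on $Q_m$. If $s>t$ and $x_s\le0$ on $Q_s$, then $x_{s-1}\le0$ on $Q_s$, and hence on $Q_{s-1}$. It follows that $x_{t-1}\le c$ on $Q_t$, so $x_{t-1}\le0$ on $W$.

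Thus $x=0$ is optimal. At this solution the only constraint of $K_t$ that involves $a$ is slack. A costate would have $u_t=-1_W$ and $v_{t-1}=0$, contrary to (1.3). □

**COROLLARY.** *Suppose that, for every $t$, the law of $\xi_t$ given $\xi_{t-1}$ is almost surely atomless. Then the pattern is adequate for* (R1) *if and only if $\mathcal G_0\subset\dots\subset\mathcal G_T$. If $\mathcal G_{t-1}\not\subset\mathcal G_t$ for some $t\ge2$, there is even a counterexample in which every $L_s$ is $\mathcal G_s$-normal.*

*Proof.* An atomless measure is finitely supported only if it is zero. So (3.3) holds exactly when all the $M_t$ are null, which is perfect recall.

For the last assertion, choose $B\in\mathcal G_{t-1}$ such that $Q:=\{0<\mu(B\mid\mathcal G_t)<1\}$ is not null. Proposition 2(b) gives a $\mathcal G_t$-measurable $c$ for which $W=\langle Q\rangle_{t-1}$. Give $K_{t-1}$ the cost $-1_{B\cap W}\,b$ and the constraint $b\le-1$ off $B$. Give $K_t$ the constraint $0\le b-a\le1+c$. Then (H3) and (R1) hold, and (H2) holds with $\bar x_{t-1}=-2$ and $\bar x_t=-3/2$.

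Feasibility forces $x_t\le c$ off $B$, and hence on $Q$. Therefore $x_{t-1}\le0$ on $W$, and $x_{t-1}=1_B-1$, $x_t=0$ is optimal. As in (1.4), a costate would have $u_t=v_t=0$. Equation (1.3) then fails on the non-null event $B\cap W$. □

## 4. RECOURSE IN BOTH DIRECTIONS

Once the fields are not nested, the problem has no preferred direction of time. We now ask what is gained when the earlier decision can also be adjusted to the later one.

**DEFINITION 3.** The problem has *two-sided recourse*, **(R3)**, if for $t=1,\dots,T$ every rule at time $t-1$ is compatible with some rule at time $t$, and every rule at time $t$ is compatible with some rule at time $t-1$.

It has *interpolating recourse*, **(R4)**, if for $t=0,\dots,T$, given any rules at the neighbouring times, some rule at time $t$ is compatible with each of them.

In both cases we require that for each $\rho$ there be a $\rho'$ that bounds the new rule whenever $\rho$ bounds the given ones.

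Clearly (R4) implies (R3), and (R3) implies (R2). Write $e_t:=(\xi_{t-1},\xi_t)$.

**DEFINITION 4.** The pattern satisfies the *list condition* if, for each $t=1,\dots,T$ and each $\delta>0$, there are events $V_0\in\mathcal G_0$ and $V_T\in\mathcal G_T$ of probability greater than $1-\delta$, and finitely many Borel functions $\varphi_i,\psi_i$, such that

$$e_t\in\{\varphi_1(\xi_0),\dots,\varphi_m(\xi_0),\ \psi_1(\xi_T),\dots,\psi_m(\xi_T)\}\quad\text{a.s. on }V_0\cap V_T.$$

One may picture two observers who cannot communicate, one seeing $\xi_0$ and the other $\xi_T$. Each either abstains or writes a finite list of guesses for the transition. If neither abstains, one of the guesses must almost surely be right.

**THEOREM 3.** *A pattern is adequate for* (R3) *if and only if its Markov chain satisfies the list condition. If it does not, there is a scalar counterexample whose cost is linear in $x_0$ and $x_T$ and whose only constraints are lower bounds on the increments.*

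Unlike (3.1), this criterion cannot be checked one period at a time; see Section 5. Its proof uses the *thickness*

$$\theta(A):=\inf\{\mu(B_0)+\mu(B_T)\mid B_0\in\mathcal G_0,\ B_T\in\mathcal G_T,\ A\subset B_0\cup B_T\text{ a.s.}\}.$$

Call a function $h\ge0$ a *flow on $A$* if it vanishes off $A$ and satisfies $E^0h\le1$ and $E^Th\le1$. The next result is the usual bound of a vertex cover by twice a maximal matching, in measure-theoretic form.

**PROPOSITION 3.** *Every event $A$ carries a flow $h$ with $Eh\ge\theta(A)/2$.*

*Proof.* Flows on $A$ are closed under increasing limits and have expectation at most one. By exhaustion there is a maximal flow $h$. For $\delta>0$, the event

$$A\cap\{E^0h\le1-\delta\}\cap\{E^Th\le1-\delta\}$$

is null, since otherwise $\delta$ times its indicator could be added to $h$. Thus $A$ is covered by $\{E^0h=1\}$ and $\{E^Th=1\}$, and each of these has probability at most $Eh$. □

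**PROPOSITION 4.** *The list condition holds if and only if $\theta(A^k)\to0$ for every $t$ and every sequence $A^k\in\mathcal H_t$ decreasing to a null set.*

*Proof.* Assume the list condition. Up to null sets, $A^k=\{e_t\in C^k\}$ for decreasing Borel sets $C^k$ with empty intersection. For given $\delta$, the event $A^k$ is covered by

$$V_0^c\cup\bigcup_{i\le m}\{\varphi_i(\xi_0)\in C^k\}\qquad\text{and}\qquad V_T^c\cup\bigcup_{i\le m}\{\psi_i(\xi_T)\in C^k\}.$$

Hence $\limsup_k\theta(A^k)\le2\delta$.

Conversely, suppose the list condition fails at $t$, and write $e=e_t$. We shall construct a flow that is spread thinly over the transitions as seen from either end. We then compress it onto a small random set of transitions.

*Step 1: indexing the atoms.* Choose Borel functions $\varphi_1,\varphi_2,\dots$ such that the points $\varphi_i(\xi_0)$ include all atoms of the conditional law of $e$ given $\xi_0$. For instance, identify the range of $e$ with a Borel subset of $[0,1]$ and use the conditional quantiles of rational order, replacing any value outside that subset by a fixed point of it. Choose $\psi_1,\psi_2,\dots$ in the same way for $\xi_T$.

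Let $i_0$ be the least $i$ with $e=\varphi_i(\xi_0)$, or $\infty$ if there is none, and define $i_T$ likewise. Put $R_m:=\{i_0>m,\ i_T>m\}$. Since the list condition fails, there is $\gamma>0$ with

$$\theta(R_m)\ge\gamma\quad\text{for all }m.$$

*Step 2: a flow with small atoms.* Set $m_1:=0$. Given $m_j$, Proposition 3 provides a flow on $R_{m_j}$ with expectation at least $\gamma/2$. Choose $m_{j+1}>m_j$ so large that at least $\gamma/3$ remains after the flow is set to zero on

$$\{m_{j+1}<i_0<\infty\}\cup\{m_{j+1}<i_T<\infty\}.$$

Call the result $h_j$. Wherever $h_j>0$, each of $i_0$ and $i_T$ is either infinite or lies in $(m_j,m_{j+1}]$.

Fix $\delta\in(0,1)$ and an integer $N\ge2\delta^{-3}$, and put $h:=(h_1+\dots+h_N)/N$. This is a flow with $Eh\ge\gamma/3$. For $s\in\{0,T\}$ consider the random measure

$$\kappa_s(C):=E^s\{h\,1_C(e)\},$$

whose total mass is at most one. An atom of $\kappa_s$ is an atom of the conditional law of $e$ given $\xi_s$, so it has a finite index $i_s$. It is therefore charged by at most one $h_j$, and its mass is at most $1/N$.

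Along refining finite partitions $\Pi$ that separate points, $\sum_{C\in\Pi}\kappa_s(C)^2$ decreases to the sum of the squared masses of the atoms. That sum is at most $1/N$. We can thus fix $\Pi$ with

$$E\sum_{C\in\Pi}\kappa_s(C)^2\le2/N\le\delta^3\quad\text{for }s=0,T. \tag{4.1}$$

*Step 3: compression.* Select each cell of $\Pi$ independently with probability $\delta$, and let $\chi_C$ indicate that $C$ is selected. Let $A\in\mathcal H_t$ be the event that $e$ lies in a selected cell, and put $h':=h1_A/\delta$. Then

$$E^s(h'-h)=\sum_{C\in\Pi}(\chi_C/\delta-1)\,\kappa_s(C).$$

The coefficients are independent, with mean zero and variance at most $1/\delta$. By (4.1), the mean of $\|E^s(h'-h)\|_1$ over the selection is at most $\delta$. The mean of $\mu(A)$ is $\delta$. Some selection therefore satisfies

$$\mu(A)+\|E^0(h'-h)\|_1+\|E^T(h'-h)\|_1\le3\delta.$$

If $A\subset B_0\cup B_T$ with $B_s\in\mathcal G_s$, it follows that

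$$\gamma/3-3\delta\le Eh'\le E\{h'1_{B_0}\}+E\{h'1_{B_T}\}\le\mu(B_0)+\mu(B_T)+3\delta.$$

We have found $A=A(\delta)\in\mathcal H_t$ with $\mu(A)\le3\delta$ and $\theta(A)\ge\gamma/3-6\delta$. The events $A^k:=\bigcup_{j\ge k}A(2^{-j})$ decrease to a null set, and they all have thickness at least $\gamma/3$. □

*Proof of Theorem 3.* Assume the list condition and (R3), and let $y$ and $A_t^k$ be as in Definition 1. By Proposition 4, there are $B_0^k\in\mathcal G_0$ and $B_T^k\in\mathcal G_T$, with probabilities tending to zero, whose union contains $A_t^k$ for every $t$. Suppress $k$, and put

$$P_t:=\{\mu(B_0\mid\mathcal G_t)=1\},\qquad F_t:=\{\mu(B_T\mid\mathcal G_t)=1\}.$$

Then $P_t\subset B_0$ and $F_t\subset B_T$ almost surely. The Markov property gives

$$\mu(B_0\mid\mathcal G_t)=E^t\mu(B_0\mid\mathcal G_{t-1}),\qquad \mu(B_0^c\cap B_T^c\mid\mathcal H_t)=\mu(B_0^c\mid\mathcal G_{t-1})\,\mu(B_T^c\mid\mathcal G_t).$$

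The left side of the second identity vanishes on $A_t$. Consequently

$$P_t\subset P_{t-1},\qquad A_t\subset P_{t-1}\cup F_t. \tag{4.2}$$

We repair $y$ in two passes. First, for $t=1,\dots,T$, replace $y_t$ on $F_t$ by a rule compatible with the current $y_{t-1}$. After this pass, $K_t$ is finite on $F_t$. Next, for $t=T,\dots,1$, replace $y_{t-1}$ on $P_{t-1}$ by a rule compatible with the current $y_t$. Now $K_t$ is finite on $P_{t-1}$.

It is still finite on $F_t\setminus P_{t-1}$, because by (4.2) the second pass changed neither argument there. Thus (2.1) holds. The bounds do not depend on $k$, and all changes lie in $B_0\cup B_T$. Proposition 1 gives adequacy.

Now suppose the list condition fails. By Propositions 3 and 4, there are a time $t$, events $A^k\in\mathcal H_t$ decreasing to a null set, and flows $h_k$ on $A^k$ with $Eh_k\ge\gamma'>0$. Passing to a subsequence, we may assume that $E^0h_k\to f$ and $E^Th_k\to g$ weakly in $L^2$. Then $f$ is $\mathcal G_0$-measurable, $g$ is $\mathcal G_T$-measurable, both take values in $[0,1]$, and $Ef\ge\gamma'$.

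Choose an $\mathcal H_t$-measurable $c$ with $0<c\le1$ and $c\le1/k$ a.s. on $A^k$. Consider the problem

$$\text{minimize }E\{gx_T-fx_0\}\quad\text{subject to}\quad\Delta x_t\ge-c,\qquad\Delta x_s\ge0\ \ (s\ne t), \tag{4.3}$$

with the cost $-fa$ placed in $K_1$ and the cost $gb$ in $K_T$. All state sets are $\mathbb R$. Constant rules give (R3), and $\bar x_s=s$ gives (H2).

A feasible process has $x_0-x_T\le c$, and so

$$E\{fx_0-gx_T\}=\lim_kE\{h_k(x_0-x_T)\}\le\lim_k1/k=0.$$

Hence $x=0$ is optimal. In a costate, each pair $(u_s,v_s)$ would be the gradient of the cost plus $(\lambda_s,-\lambda_s)$, with $\lambda_s\ge0$. Taking expectations in (1.3) gives

$$E\lambda_1=\dots=E\lambda_T=Ef>0.$$

But $\lambda_t=0$, because the constraint of period $t$ is slack. This is a contradiction. □

**THEOREM 4.** *A pattern is adequate for* (R4) *if and only if each pair $(\xi_{t-1},\xi_t)$, regarded as a pattern with one period, satisfies the list condition. If some pair does not, there is a scalar counterexample with linear cost and the single constraint $\Delta x_t\ge-c$, where $c$ is $\mathcal H_t$-measurable and $0<c\le1$.*

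No further strengthening of the recourse condition can therefore admit more patterns, unless it rules out a single lower bound of this kind.

*Proof of Theorem 4.* Assume (R4) and the list condition for each pair. Proposition 4, applied period by period, gives events $B_t^k\in\mathcal G_t$ with probabilities tending to zero and $A_t^k\subset B_{t-1}^k\cup B_t^k$.

For $t=0,\dots,T$ in turn, replace $y_t$ on $B_t^k$ by a rule compatible with its current neighbours. At the end, $K_t$ is finite on $B_t^k$ by step $t$. It is finite on $B_{t-1}^k\setminus B_t^k$ by step $t-1$, since $y_t$ is not changed there. The bounds do not depend on $k$, so Proposition 1 applies.

If the pair at time $t$ fails the list condition, use the one-period problem (4.3) for that pair, and put $K_s\equiv0$ for $s\ne t$. Constant rules give (R4). A costate for $x=0$ would have $v_{t-1}=u_{t+1}=0$, so it would be a costate for the one-period problem. We have seen that none exists. □

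## 5. DECISIONS WITH FINITE MEMORY

We apply the criteria to a decision maker who retains only the last $d$ disturbances. Let $\eta_i$, $1-d\le i\le T$, be independent with a common law $\nu$ on a standard Borel space, where $d\ge1$. Put

$$\xi_t:=(\eta_{t-d+1},\dots,\eta_t). \tag{5.1}$$

This sequence is already a Markov chain.

**THEOREM 5.** *The pattern* (5.1) *is adequate*

a) *for* (R1), *and likewise for* (R2), *if and only if $\nu$ is finitely supported;*

b) *for* (R3) *if and only if $\nu$ is finitely supported, or $\nu$ is purely atomic and $T\le d$;*

c) *for* (R4) *if and only if $\nu$ is purely atomic.*

With Poisson disturbances, for example, two-sided recourse guarantees costates exactly as long as the horizon does not exceed the memory. With nondegenerate Gaussian disturbances, none of the four conditions guarantees them.

*Proof of Theorem 5.* Given $\xi_t$, the only unknown component of $\xi_{t-1}$ is $\eta_{t-d}$. Given $\xi_{t-1}$, the only unknown component of $\xi_t$ is $\eta_t$. Each has conditional law $\nu$, so (a) follows from Theorems 1 and 2.

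For (c), suppose first that $\nu$ is purely atomic. Let each observer abstain outside a finite set of observations of probability greater than $1-\delta$. Only finitely many transitions remain, and they can all be listed.

If $\nu$ is not purely atomic, there is a fixed positive probability that neither $\eta_{t-d}$ nor $\eta_t$ is an atom of $\nu$. On that event, every guess by either observer is almost surely wrong. The list condition for the pair therefore fails for small $\delta$, and Theorem 4 gives (c).

For (b), finite support is sufficient by (a), and pure atomicity is necessary by (c). So let $\nu$ have countably infinite support. If $T\le d$, the pair $(\xi_0,\xi_T)$ determines all the disturbances. Confining both observations to finite sets again leaves finitely many transitions, so the list condition holds.

If $T>d$, then $\eta_1$ is independent of $(\xi_0,\xi_T)$. Any two finite lists then miss $e_1$ with positive conditional probability given $(\xi_0,\xi_T)$. Since $V_0\cap V_T$ is not null when $\delta<1/2$, the list condition fails. Theorem 3 completes the proof. □

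Together with example (1.4), Theorem 5 shows that each step from (R1) to (R4) strictly enlarges the class of adequate patterns.
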